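# A Korpelevich-type method for monotone variational inequalities beyond reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Nasri extended Korpelevich's method to reflexive Banach spaces carrying a suitable Bregman function. We give a method which needs neither reflexivity nor such a function. We assume that the dual space has Pełczyński's property (V\*), that the operator is monotone and uniformly continuous on bounded subsets of the whole space, and that the problem is solvable or has a bounded feasible set. This covers $c_0$, $C(K)$, $L^\infty$ and self-adjoint parts of C\*-algebras. The iterates are bounded, their gap over bounded sets tends to zero, and their weak\* cluster points solve the extension of the problem to the bidual. Under the hypotheses of Iusem and Nasri they converge in norm.

For Banach lattices and bounded feasible sets, our condition on the space cannot be weakened. In the four families of spaces just listed, the number of operator evaluations needed for a given accuracy has a non-explicit bound depending only on the size of the data and the moduli of continuity, and not on the dimension.

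**Keywords:** Korpelevich's method, Monotone operator, Nonreflexive Banach space, Property (V\*), Variational inequality problem.

**AMS Classification:** 49J40, 47H05, 46B20, 65K15.

## 1 Introduction

Let $B$ be a real Banach space, not necessarily reflexive. We write $\langle\phi,x\rangle$ for the pairing of $\phi\in B^*$ with an element $x$ of $B$ or of $B^{**}$. Given an operator $T:B\to B^*$ and a nonempty closed convex set $C\subset B$, the problem VIP$(T,C)$ asks for $x^*\in C$ with

$$\langle T(x^*),z-x^*\rangle\ge0\qquad\forall z\in C.$$

Its solution set is $S(T,C)$. Our operators are monotone, that is, $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in B$. We measure the error at $x\in C$ by

$$\operatorname{gap}_r(x)=\sup\{\langle T(x),x-z\rangle: z\in C,\ \|z\|\le r\},\qquad r\ge\|x\|.$$

Consider first an operator $F$ on a closed convex set $\Delta\subset\mathbb R^n$. Korpelevich's method [18] evaluates $F$ at a trial point and uses that value to move the current iterate. Iusem and Svaiter [14] locate the trial point by backtracking, which makes Lipschitz continuity unnecessary. For one choice of their parameters, the step from $\lambda\in\Delta$ to $\lambda^+$ is

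$$d=\lambda-P_\Delta(\lambda-F(\lambda)),\tag{1}$$

$$\alpha=\max\{2^{-j}: j\ge0,\ F(\lambda-2^{-j}d)\cdot d\ge|d|^2/2\},\qquad\bar\lambda=\lambda-\alpha d,\tag{2}$$

$$\lambda^+=P_\Delta(P_H(\lambda)),\qquad H=\{\mu\in\mathbb R^n:F(\bar\lambda)\cdot(\mu-\bar\lambda)\le0\}.\tag{3}$$

Here $|\cdot|$ is the Euclidean norm and $P$ denotes the Euclidean projection.

Iusem and Nasri [13] carried this scheme to Banach spaces. They project with respect to $D_g(x,y)=g(x)-g(y)-\langle g'(y),x-y\rangle$, where $g:B\to\mathbb R$ is strictly convex, lower semicontinuous and Gâteaux differentiable. They require the following.

- **H1:** each $D_g(x,\cdot)$ has bounded sublevel sets.
- **H2:** on bounded sets, $D_g(x,y)$ stays away from zero when $\|x-y\|$ does.
- **H3:** $g'$ is uniformly continuous on bounded sets.
- **H4:** $g'(B)=B^*$.
- **H5:** $(g')^{-1}$ is uniformly continuous on bounded sets.

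A further condition, H6, is a relaxed form of weak sequential continuity of $g'$. Their main result is the following.

**Theorem 1.1.** *Let $B$ be reflexive, let $g$ satisfy H1–H5, and let $T$ be monotone and uniformly continuous on bounded subsets of $C$, with $S(T,C)\ne\emptyset$. Then the iterates $x^k$ of the method in [13] have these properties:*

*i) $\liminf_k\langle T(z),z-x^k\rangle\ge0$ for each $z\in C$;*

*ii) weak cluster points exist, and they lie in $S(T,C)$;*

*iii) the sequence converges weakly if the solution is unique or H6 holds.*

*Proof.* This is Theorem 4.8 of [13]. ∎

Later work obtained norm convergence for modified methods and relaxed monotonicity. See, e.g., [16] for Hilbert spaces and [15] for reflexive spaces. The complexity bounds in [20], [7] and the recent papers [6], [24] rest on a strongly or uniformly convex auxiliary function. No bounded function of this kind exists on the unit ball of a nonreflexive space (Proposition 2.4).

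There is also an obstruction which affects every method. On a bounded subset of $\ell_1$, a monotone linear problem may have no approximate solutions at all (Example 4.8).

We show that the conclusions of Theorem 1.1 nevertheless have counterparts in every space whose dual has property (V\*), provided $T$ is uniformly continuous on bounded subsets of $B$. They are obtained for a new algorithm, which runs (1)–(3) on polytopes inscribed in $C$. Conditions H1–H6 disappear, and $g=\|\cdot\|^2$ is admissible in any space.

Our main result, Theorem 4.6, gives a uniform version of (i) and gives (ii) in $B^{**}$. For strictly convex $g$ it gives convergence of the whole sequence in reflexive spaces and, under natural weak\* assumptions, in dual spaces. Theorem 4.7 bounds the number of evaluations of $T$ independently of the dimension in $\ell_\infty^n$ and in spaces of Hermitian matrices with the operator norm. Corollary 4.9 identifies exactly the Banach lattices in which all bounded problems of our class can be solved approximately.

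The key is Theorem 4.5: in the spaces considered, a monotone operator which is uniformly continuous on bounded sets maps bounded sets to relatively weakly compact sets. To our knowledge this is new. Its closest predecessors are:

- Pełczyński's weak compactness theorems for linear operators [21];
- the work of Bauschke and Borwein [3] on continuous linear monotone operators, where complemented copies of $\ell_1$ already appear as the obstruction in Banach lattices;
- Hájek's theorem [12] that a uniformly continuous derivative of a real function on the unit ball of $c_0$ has relatively compact range.

Section 2 collects the tools and Section 3 describes the algorithm. Section 4 contains the compactness and convergence theorems. Section 5 applies them to games.

## 2 Preliminaries

We write $U_r$ for the closed ball of radius $r$ centered at the origin. The *modulus* of $T$ on a set $E$ is

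$$\omega(t)=\sup\{\|T(x)-T(y)\|_*:x,y\in E,\ \|x-y\|\le t\}.$$

If $E$ is bounded and convex and $T$ is uniformly continuous on $E$, subdividing segments shows that $T(E)$ is bounded.

**Lemma 2.1.** *If $T$ is monotone and continuous on $C$, then $S(T,C)=\{x\in C:\langle T(z),z-x\rangle\ge0\ \ \forall z\in C\}$. In particular, $S(T,C)$ is convex.*

*Proof.* This is Minty's lemma. Monotonicity gives one inclusion. For the other, replace $z$ by $x+t(z-x)$, divide by $t$, and let $t\downarrow0$. ∎

**Definition 2.2.** Let $Y$ be a Banach space.

i) A sequence $\{h_n\}\subset Y$ is *wuC* (its series is weakly unconditionally Cauchy) if there is $\kappa>0$ such that $\|\sum_{i\le n}a_ih_i\|\le\kappa\max_i|a_i|$ for all $n$ and all scalars $a_i$. Equivalently, $\sum_n|\langle\phi,h_n\rangle|\le\kappa\|\phi\|_*$ for all $\phi\in Y^*$.

ii) $Y$ has *property* (V\*) if a bounded set $K\subset Y$ is relatively weakly compact whenever $\sup_{y\in K}|\xi_n(y)|\to0$ for every wuC sequence $\{\xi_n\}\subset Y^*$.

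Subsequences and scalar multiples of wuC sequences are wuC. A sequence is wuC if its sums over all finite sets of indices are uniformly bounded.

**Proposition 2.3.**

*i) Reflexive spaces and $L^1$-spaces have property (V\*). A space with property (V\*) contains no isomorphic copy of $c_0$.*

*ii) In a space containing no copy of $c_0$, every wuC sequence tends to zero in norm. Moreover, $B^*$ contains a copy of $c_0$ if and only if $B$ contains a complemented copy of $\ell_1$.*

*iii) A Banach lattice containing no copy of $c_0$ has property (V\*).*

*iv) If $B$ is the self-adjoint part of a C\*-algebra, then $B^*$ has property (V\*).*

*Proof.* Items (i), (ii) and (iii) are proved in [21], [4] and [23], respectively. By [22], spaces which are $L$-summands in their biduals have property (V\*), and these include duals of C\*-algebras. The property is preserved by restriction of scalars and by passage to closed subspaces, which gives (iv). ∎

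Item (iv) includes the real spaces $\ell_\infty^n$, $c_0$, $C(K)$ and $L^\infty$. We will use two conditions, one on the auxiliary function and one on the problem.

**G:** $g:B\to\mathbb R$ is convex and bounded on bounded sets, and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**W:** $T(E)$ is relatively weakly compact in $B^*$ for each bounded $E\subset C$.

The following standard facts compare G with H1–H5.

**Proposition 2.4.** *i) H3–H5 imply G.*

*ii) If $U_1$ carries a bounded uniformly convex function, then $B$ is reflexive. In particular, H2 and H3 imply reflexivity.*

*Proof.* i) By H3, $g'$ is bounded on bounded sets, and hence so is $g$. By H4 and H5, the points $x_\phi=(g')^{-1}(\phi)$ with $\|\phi\|_*\le\rho$ form a bounded set. The inequalities $g(x)\ge g(x_\phi)+\langle\phi,x-x_\phi\rangle$ then give $g(x)\ge\rho\|x\|-c_\rho$ for each $\rho>0$.

ii) Let $g$ be such a function, and let $E_n\subset U_1$ be decreasing nonempty closed convex sets. The numbers $c_n=\inf_{E_n}g$ increase to some $c<\infty$. Pick $x_n\in E_n$ with $g(x_n)\le c_n+1/n$. For $l\ge n$,

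$$g(x_n)+g(x_l)-2g\big((x_n+x_l)/2\big)\le2(c-c_n)+2/n.$$

So $\{x_n\}$ is Cauchy and $\bigcap E_n\ne\emptyset$. Šmulian's criterion gives reflexivity. For the last assertion, the left side equals $D_g(x_n,y)+D_g(x_l,y)$, where $y$ is the midpoint. ∎

The next result is the elementary half of Grothendieck's double limit criterion [11].

**Proposition 2.5.** *Let $\{\phi_i\}\subset B^*$ be relatively weakly compact, let $\{z^j\}\subset B$ and $\{a_i\},\{b_j\}\subset\mathbb R$ be bounded, and put $f_{ij}=a_i-b_j-\langle\phi_i,z^j\rangle$. If $f_{ij}\le\alpha$ for $j\le i$ and $f_{ij}\ge\beta$ for $j>i$, then $\beta\le\alpha$.*

*Proof.* Along a free ultrafilter, $a_i\to a$, $b_j\to b$, $\phi_i\to\phi$ weakly in $B^*$, and $z^j\to\xi$ weakly\* in $B^{**}$. Both iterated limits of $f_{ij}$ equal $a-b-\langle\phi,\xi\rangle$. One is at most $\alpha$ and the other is at least $\beta$. ∎

A *system of moduli* is a family $\Omega=\{\Omega_r\}_{r>0}$ of nondecreasing functions $[0,\infty)\to[0,\infty)$ with $\Omega_r(t)\to0$ as $t\downarrow0$. An operator *obeys* $\Omega$ if its modulus on $U_r$ is at most $\Omega_r$ for every $r$.

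**Proposition 2.6.** *Let $T_\iota:B_\iota\to B_\iota^*$, $\iota\in I$, be monotone operators obeying $\Omega$, with $\sup_\iota\|T_\iota(0)\|_*<\infty$. Let $\mathcal U$ be an ultrafilter on $I$, and let $\hat B$ be the $\ell_\infty$-sum of the spaces $B_\iota$. Then*

$$\langle\hat T(x),h\rangle=\lim_{\mathcal U}\langle T_\iota(x_\iota),h_\iota\rangle$$

*defines a monotone operator $\hat T:\hat B\to\hat B^*$ obeying $\Omega$.*

*Proof.* On $U_r$ we have $\|T_\iota(x_\iota)\|_*\le\|T_\iota(0)\|_*+\Omega_r(r)$. So the limit exists and is a bounded linear function of $h$. The inequalities expressing monotonicity and the bound $\Omega$ pass to the limit. ∎

Let $\Delta_n$ be the unit simplex of $\mathbb R^n$. We need a quantitative form of the argument in [14].

**Proposition 2.7.** *Let $F:\Delta_n\to\mathbb R^n$ be monotone and continuous with $|F|\le M$, where $M\ge1$, and let $\eta>0$. From any starting point in $\Delta_n$, iteration (1)–(3) reaches a point $\lambda$ with*

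$$F(\lambda)\cdot\lambda-\min_jF_j(\lambda)\le\eta.\tag{4}$$

*The number of evaluations of $F$ is bounded in terms of $\eta$, $M$ and the modulus $\omega$ of $F$.*

*Proof.* Suppose that (4) fails at $\lambda$, and put $p=\lambda-d$. The projection inequality gives $F(\lambda)\cdot(p-\mu)\le d\cdot(p-\mu)$ for all $\mu\in\Delta_n$. Hence $F(\lambda)\cdot d\ge|d|^2$ and $F(\lambda)\cdot(\lambda-\mu)\le(M+2)|d|$. Thus $|d|\ge\rho:=\eta/(M+2)$.

Choose $\alpha_0\in(0,1]$ with $\omega(2\alpha_0)\le\rho/2$. Every trial value not exceeding $\alpha_0$ passes the test in (2), so $\alpha\ge\alpha_0/2$. It follows that $\operatorname{dist}(\lambda,H)\ge\tau:=\alpha_0\rho^2/(4M)$.

The problem VIP$(F,\Delta_n)$ has a solution $\lambda^*$ (see [17]), and $\lambda^*\in H$ by monotonicity. Therefore $|\lambda^+-\lambda^*|^2\le|\lambda-\lambda^*|^2-\tau^2$. There are at most $2/\tau^2$ such steps, each with at most $2+\log_2(1/\alpha_0)$ trials. ∎

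In a nonreflexive space cluster points must be sought in $B^{**}$. There we use Gossez's extension of $T$ [9].

**Definition 2.8.** Let $\overline C$ be the weak\* closure of $C$ in $B^{**}$. For $\xi\in B^{**}$, let

$$\overline T(\xi)=\{\phi\in B^*:\langle\phi-T(u),\xi-u\rangle\ge0\ \ \forall u\in B\}.$$

A point $\xi\in\overline C$ *solves* VIP$(\overline T,\overline C)$ if some $\phi\in\overline T(\xi)$ satisfies $\langle\phi,\zeta-\xi\rangle\ge0$ for all $\zeta\in\overline C$.

## 3 Statement of the algorithm

The only data to be chosen are a starting point and a function $g$ satisfying G.

**Korpelevich's method on inscribed polytopes:**

**1. Initialization.** Take $x^0\in C$.

**2. Iterative step.** To compute $x^k$, $k\ge1$, put $z^1=x^0$ and perform the following pass for $n=1,2,\dots$

a) Define $F:\Delta_n\to\mathbb R^n$ by

$$F_j(\lambda)=\Big\langle T\Big(\sum_{i\le n}\lambda_iz^i\Big),z^j\Big\rangle+\frac{g(z^j)}k.\tag{5}$$

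Run (1)–(3) on $\Delta_n$ until (4) holds with $\eta=1/k^2$. With the resulting $\lambda$, put

$$y^n=\sum_{j\le n}\lambda_jz^j,\qquad f_n(z)=\langle T(y^n),y^n-z\rangle+\frac1k\Big(\sum_{j\le n}\lambda_jg(z^j)-g(z)\Big).\tag{6}$$

b) Find either a point $z^{n+1}\in C$ with

$$f_i(z^{n+1})\ge2/k^2\qquad(i=1,\dots,n),\tag{7}$$

or weights $\mu\in\Delta_n$ with

$$\sum_{i\le n}\mu_if_i(z)\le3/k^2\qquad\forall z\in C.\tag{8}$$

In the first case, begin pass $n+1$. In the second case, end the iteration with

$$x^k=\sum_{i\le n}\mu_iy^i.\tag{9}$$

Step (b) uses no new values of $T$. It can be carried out by finitely many approximate minimizations of $g$ plus a linear functional over $C$. These take the place of the Bregman projections in [13].

To see this, write $f=(f_1,\dots,f_n)$. Given $\mu^t\in\Delta_n$, find $w^t\in C$ maximizing $\mu^t\cdot f$ up to an error $1/(2k^2)$. If $\mu^t\cdot f(w^t)\le5/(2k^2)$, then (8) holds. Otherwise put $\mu^{t+1}=P_{\Delta_n}(\mu^t-t^{-1/2}f(w^t))$. Condition G bounds $w^t$ and $f(w^t)$, so the projected gradient estimate of [25] gives

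$$\sum_{s\le t}\big(\mu^s\cdot f(w^s)-f_i(w^s)\big)\le c\sqrt t\qquad(i\le n),$$

with $c$ independent of $t$. By concavity, the mean of $w^1,\dots,w^t$ eventually satisfies (7), unless (8) has been reached first.

Several ingredients are borrowed. Solving on an inscribed polytope is simplicial decomposition [19], inequality (7) is a cutting plane rule in the spirit of [26], and $g/k$ is a Tikhonov term. Assos et al. [2] use a similar alternation for zero-sum games and prove termination by excluding triangular patterns. Our main task is to derive such an exclusion from monotonicity and uniform continuity.

## 4 Convergence analysis

We begin by showing that condition W makes the algorithm well defined.

**Proposition 4.1.** *Let $T$ be monotone and continuous on $C$, and assume G and W. Then each iteration ends after finitely many passes, $x^k\in C$, and*

$$\langle T(z),x^k-z\rangle+\frac{g(x^k)-g(z)}k\le\frac3{k^2}\qquad\forall z\in C.\tag{10}$$

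*In particular,*

$$g(x^k)\le g(x^*)+3/k\qquad\forall x^*\in S(T,C).\tag{11}$$

*Proof.* The operator (5) is monotone and continuous, so step (a) ends by Proposition 2.7. The functions $f_i$ are concave. If (7) has no solution, the theorem of the alternative in [8] gives $\mu\in\Delta_n$ with $\sum\mu_if_i\le2/k^2$ on $C$. Thus step (b) can always be performed.

For $j\le n$ we have $f_n(z^j)=F(\lambda)\cdot\lambda-F_j(\lambda)$. Together with (7), this gives

$$f_i(z^j)\le1/k^2\quad(j\le i),\qquad f_i(z^j)\ge2/k^2\quad(j>i).\tag{12}$$

Since $y^1=z^1=x^0$ and $f_1(z^j)\ge0$ for all $j$,

$$g(z^j)\le g(x^0)+k\langle T(x^0),x^0-z^j\rangle.\tag{13}$$

By G, the points $z^j$ lie in a bounded set, and hence so do the points $y^i$. By (6), $f_i(z^j)=a_i-b_j-\langle T(y^i),z^j\rangle$ with bounded $a_i$ and $b_j$. If there were infinitely many passes, (12) and W would contradict Proposition 2.5.

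Monotonicity and convexity give $f_i(z)\ge\langle T(z),y^i-z\rangle+(g(y^i)-g(z))/k$. Averaging with the weights $\mu_i$ proves (10). Taking $z=x^*$ proves (11). ∎

Our next aim is to show that W holds automatically. In the next three statements, $B$ is an arbitrary Banach space, and $T:B\to B^*$ is monotone and uniformly continuous on bounded subsets of $B$. The first is a version of the transportation formula of [5].

**Lemma 4.2.** *Let $u$ be a random vector in $B$ with finitely many values and mean $\bar u\in U_r$. Put $V=\mathbb E\langle T(u),u-\bar u\rangle$, and let $\omega$ be the modulus of $T$ on $U_{r+1}$. Then*

$$\|\mathbb E\,T(u)-T(\bar u)\|_*\le\omega(s)+V/s\qquad\forall s\in(0,1].$$

*Proof.* For $\|e\|=1$, monotonicity gives

$$0\le\mathbb E\langle T(u)-T(\bar u+se),u-\bar u-se\rangle=V-s\langle\mathbb E\,T(u)-T(\bar u+se),e\rangle.$$

Hence $\langle\mathbb E\,T(u)-T(\bar u),e\rangle\le V/s+\omega(s)$. ∎

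If $u$ takes the values $a$ and $b$ with probabilities $\theta$ and $1-\theta$, then

$$V=\theta(1-\theta)\langle T(a)-T(b),a-b\rangle.\tag{14}$$

**Proposition 4.3.** *If $\{h_n\}\subset B$ is wuC, then $\langle T(h_n),h_n\rangle\to0$.*

*Proof.* Since subsequences are wuC, it suffices to prove that $\inf_p|\langle T(h_p),h_p\rangle|=0$. Let $\kappa$ be as in Definition 2.2, let $M$ bound $\|T\|_*$ on $U_\kappa$, and let $\omega$ be the modulus of $T$ on $U_{\kappa+1}$.

Fix an integer $m\ge2$. Take independent random variables $\sigma_i,\ell_i$, $1\le i\le n$. Each $\sigma_i$ is uniform on $\{-1,1\}$. Each $\ell_i$ takes the value $j\in\{0,\dots,m\}$ with probability proportional to $m^{-j}$. Choose $n$ so large that, with probability at least $1/2$, some $\ell_i$ equals $m$. Put

$$u=\sum_{i\le n}\sigma_i\frac{\ell_i}m\,h_i,\qquad Z=\sum_{i:\,\ell_i\ne0}|\langle T(u),h_i\rangle|.$$

We claim that

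$$\mathbb EZ\le\eta_m:=2\kappa\big(\omega(\kappa/m)+M/m\big).\tag{15}$$

Let $J$ be either the set of odd integers or the set of even integers in $\{1,\dots,m\}$. Put $\ell_i'=\ell_i-1$ if $\ell_i\in J$, and $\ell_i'=\ell_i$ otherwise. Define $u'$ like $u$, with $\ell'$ in place of $\ell$. Then $u,u'\in U_\kappa$ and $\|u-u'\|\le\kappa/m$, so

$$\sum_i|\langle T(u)-T(u'),h_i\rangle|\le\kappa\,\omega(\kappa/m).$$

Every value $j$ of $\ell'_i$ lies outside $J$. The event $\ell_i'=j$ consists of $\ell_i=j$ and, if $j+1\in J$, of $\ell_i=j+1$, which is $m$ times less likely. By independence, $\mathbb P(\ell_i\in J\mid\sigma,\ell')\le1/m$. Since $u'$ depends only on $(\sigma,\ell')$,

$$\mathbb E\sum_{i:\,\ell_i\in J}|\langle T(u'),h_i\rangle|\le\frac1m\,\mathbb E\sum_i|\langle T(u'),h_i\rangle|\le\frac{\kappa M}m.$$

Adding the last two estimates for both choices of $J$ proves (15).

By (15) and the choice of $n$, we can fix a value of $\ell$ and an index $p$ such that $\ell_p=m$ and $\mathbb E(Z\mid\ell)\le2\eta_m$. Let $\mathbb E'$ denote expectation conditional on this value of $\ell$ and on $\sigma_p=1$. Then $\mathbb E'Z\le4\eta_m$ and $\mathbb E'u=h_p$. The definition of $Z$ gives

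$$\mathbb E'\langle T(u),u-h_p\rangle\le4\eta_m,\qquad|\langle\mathbb E'\,T(u),h_p\rangle|\le4\eta_m.$$

By Lemma 4.2, for each $s\in(0,1]$,

$$|\langle T(h_p),h_p\rangle|\le4\eta_m+\kappa\big(\omega(s)+4\eta_m/s\big).$$

Letting $m\to\infty$ and then $s\downarrow0$ shows that the infimum over $p$ is zero. ∎

Consequently $T$ is asymptotically affine along a wuC sequence, with a slope that does not depend on the base point.

**Proposition 4.4.** *Let $\{h_n\}\subset B$ be wuC, and put $A_n=T(h_n)-T(0)$. Then*

*i) $\|T(th_n)-T(0)-tA_n\|_*\to0$ for each $t\ge1$;*

*ii) $\|T(x+h_n)-T(x)-A_n\|_*\to0$ for each $x\in B$;*

*iii) every subsequence of $\{A_n\}$ has a further subsequence which is wuC in $B^*$.*

*Proof.* i) Let $u_n$ equal $th_n$ with probability $1/t$, and $0$ otherwise. Its mean is $h_n$. By (14) and Proposition 4.3 applied to $\{th_n\}$, the corresponding numbers $V_n$ tend to zero. Lemma 4.2 gives

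$$\|t^{-1}T(th_n)+(1-t^{-1})T(0)-T(h_n)\|_*\to0,$$

which is (i).

ii) For $y\in B$ put $c(y)=\langle T(y)-T(0),y\rangle$. For fixed $y$ and $t\ge1$, item (i) and Proposition 4.3 give

$$0\le\langle T(th_n)-T(y),th_n-y\rangle=c(y)-t\langle A_n,y\rangle+o(1)\qquad(n\to\infty).\tag{16}$$

Hence $\limsup_n\langle A_n,y\rangle\le c(y)/t$ for every $t\ge1$. Taking $y=\pm x$ yields $\langle A_n,x\rangle\to0$.

Now let $u_n$ equal $th_n$ with probability $1/t$, and $x$ otherwise. Its mean is $(1-1/t)x+h_n$. This lies in $U_r$ with $r=\|x\|+\kappa$, a radius independent of $t$. By (14) and (16), $\limsup_nV_n\le c(x)/t$. By (i),

$$\mathbb E\,T(u_n)=T(x)+A_n+\frac{T(0)-T(x)}t+o(1)$$

in norm. Let $\omega$ be the modulus of $T$ on $U_{r+1}$. Lemma 4.2 gives

$$\limsup_n\|T(x+h_n)-T(x)-A_n\|_*\le\omega\Big(\frac{\|x\|}t\Big)+\frac{\|T(x)-T(0)\|_*}t+\omega(s)+\frac{c(x)}{ts}.$$

Let $t\to\infty$ and then $s\downarrow0$.

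iii) Within the given subsequence, use (ii) to choose $n_1<n_2<\cdots$ such that

$$\|T(x+h_{n_j})-T(x)-A_{n_j}\|_*\le2^{-j}$$

for each of the finitely many points $x=\sum_{i\in I}h_{n_i}$ with $I\subset\{1,\dots,j-1\}$. For every finite set $I$, telescoping gives

$$\Big\|\sum_{i\in I}A_{n_i}\Big\|_*\le\Big\|T\Big(\sum_{i\in I}h_{n_i}\Big)-T(0)\Big\|_*+1.$$

The right side is bounded independently of $I$, because $T$ is bounded on $U_\kappa$. ∎

**Theorem 4.5.** *Suppose that $B^*$ has property (V\*). If $T:B\to B^*$ is monotone and uniformly continuous on bounded subsets of $B$, then $T(U_r)$ is relatively weakly compact for every $r>0$.*

*Proof.* Let $M$ bound $\|T\|_*$ on $U_r$, and let $\{\xi_n\}\subset B^{**}$ be wuC. We must show that

$$\sup_{z\in U_r}|\langle T(z),\xi_n\rangle|\to0.\tag{17}$$

Let $I$ be the set of pairs $\iota=(N,\Phi)$, where $N\in\mathbb N$ and $\Phi\subset B^*$ is finite. Direct $I$ by the order of $\mathbb N$ and by inclusion, and let $\mathcal U$ be an ultrafilter containing its tails. The principle of local reflexivity (see [1]) provides linear maps $L_\iota:\operatorname{span}(\xi_1,\dots,\xi_N)\to B$ with $\|L_\iota\|\le2$ and

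$$\langle\phi,L_\iota\xi_n\rangle=\langle\phi,\xi_n\rangle\qquad(\phi\in\Phi,\ n\le N).$$

Form $\hat B$ and $\hat T$ as in Proposition 2.6, with $B_\iota=B$ and $T_\iota=T$. Identify $B$ with the subspace of constant families. Let $h_n\in\hat B$ have coordinate $L_\iota\xi_n$ if $n\le N$, and $0$ otherwise. Then $\{h_n\}$ is wuC in $\hat B$, and

$$\langle\hat T(z),h_n\rangle=\langle T(z),\xi_n\rangle\qquad\forall z\in B.$$

Let $A_n\in B^*$ be the restriction of $\hat T(h_n)-\hat T(0)$ to $B$. By Proposition 4.4(iii), applied in $\hat B$, every subsequence of $\{A_n\}$ has a wuC subsequence. Proposition 2.3(i)–(ii) therefore gives $\|A_n\|_*\to0$. By Proposition 4.4(i), for each fixed $t\ge1$ the restriction of $\hat T(th_n)$ to $B$ tends in norm to $T(0)$.

For $z\in U_r\subset B$, monotonicity of $\hat T$ at the points $th_n$ and $z$ reads

$$t\langle T(z),\xi_n\rangle\le\langle\hat T(th_n),th_n\rangle-\langle\hat T(th_n),z\rangle+\langle T(z),z\rangle.$$

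The first term on the right tends to zero by Proposition 4.3. Thus

$$\limsup_n\ \sup_{z\in U_r}\langle T(z),\xi_n\rangle\le2rM/t.$$

Let $t\to\infty$, and apply the same conclusion to $\{-\xi_n\}$. This proves (17). ∎

We are ready for the main result.

**Theorem 4.6.** *Let $T:B\to B^*$ be monotone, let $g$ satisfy G, and suppose that $S(T,C)\ne\emptyset$ or $C$ is bounded. Assume one of the following:*

*a) $B$ is reflexive and $T$ is uniformly continuous on bounded subsets of $C$;*

*b) $B^*$ has property (V\*) and $T$ is uniformly continuous on bounded subsets of $B$.*

*Then Algorithm (5)–(9) generates a bounded sequence $\{x^k\}_{k\ge1}\subset C$ with the following properties.*

*i) Let $r\ge\sup_k\|x^k\|$, let $\gamma_r=\sup_{U_r}|g|$, and let $\omega$ be the modulus of $T$ on $C\cap U_r$. Then*

$$\operatorname{gap}_r(x^k)\le\frac{3+2\gamma_r}{\sqrt k}+2r\,\omega\Big(\frac{2r}{\sqrt k}\Big)\longrightarrow0.\tag{18}$$

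*In particular, $\liminf_k\langle T(z),z-x^k\rangle\ge0$ for each $z\in C$.*

*ii) The sequence has weak\* cluster points in $B^{**}$, and each of them solves VIP$(\overline T,\overline C)$. Those which belong to $B$ solve VIP$(T,C)$.*

*iii) Suppose that $B=X^*$, $T(C)\subset X$, $C$ is weak\* closed and $g$ is weak\* lower semicontinuous; all this is automatic if $B$ is reflexive. If $g$ is strictly convex, then $g$ has a unique minimizer $\bar x$ on $S(T,C)$, the whole sequence converges weakly\* to $\bar x$, and $g(x^k)\to g(\bar x)$.*

*iv) Under the hypotheses of Theorem 1.1, $\{x^k\}$ converges to $\bar x$ in norm. Neither H6 nor uniqueness of the solution is needed.*

*Proof.* Condition W holds by reflexivity in case (a) and by Theorem 4.5 in case (b). So Proposition 4.1 applies. The sequence is bounded, either because $C$ is bounded or by (11) and G.

i) Let $z\in C\cap U_r$ and $t\in(0,1]$. Applying (10) at $z_t=x^k+t(z-x^k)$ gives

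$$t\langle T(z_t),x^k-z\rangle\le(3+2\gamma_r)/k.$$

Also $\|T(z_t)-T(x^k)\|_*\le\omega(2rt)$. The choice $t=1/\sqrt k$ proves (18). The last assertion follows by monotonicity.

ii) Cluster points exist by the Banach–Alaoglu theorem. Let $\xi$ be one, so that $\xi\in\overline C$. Take a free ultrafilter along which $x^k\to\xi$ weakly\*. By W, along this ultrafilter $T(x^k)\to\phi$ weakly in $B^*$ and $\langle T(x^k),x^k\rangle\to a\in\mathbb R$.

By (18), $a\le\langle\phi,z\rangle$ for all $z\in C$. Hence

$$a\le\langle\phi,\zeta\rangle\qquad\forall\zeta\in\overline C.\tag{19}$$

Passing to the limit in $\langle T(x^k)-T(u),x^k-u\rangle\ge0$ gives

$$a-\langle\phi,u\rangle-\langle T(u),\xi-u\rangle\ge0\qquad\forall u\in B.\tag{20}$$

Put $u=x^l$ in (20) and take the limit in $l$. This gives $a\ge\langle\phi,\xi\rangle$, and equality holds by (19). Now (20) says that $\phi\in\overline T(\xi)$, and (19) says that $\xi$ solves VIP$(\overline T,\overline C)$.

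If $\xi\in B$, then $\xi\in C$, because $C$ is weakly closed. Moreover $\langle T(z),z-\xi\rangle\ge\langle\phi,z-\xi\rangle\ge0$ for $z\in C$. Lemma 2.1 gives $\xi\in S(T,C)$.

iii) The sequence lies in a $\sigma(B,X)$-compact subset of $C$. Let $\bar x$ be a cluster point for this topology. Since $T(C)\subset X$, (10) gives $\langle T(z),\bar x-z\rangle\le0$ for all $z\in C$. So $\bar x\in S(T,C)$.

By (11) and lower semicontinuity, $\bar x$ minimizes $g$ on the convex set $S(T,C)$. Strict convexity makes this minimizer unique, so the whole sequence converges to it. Using (11) and lower semicontinuity again gives $g(x^k)\to g(\bar x)$.

iv) Condition G holds by Proposition 2.4(i). By (iii),

$$D_g(x^k,\bar x)=g(x^k)-g(\bar x)-\langle g'(\bar x),x^k-\bar x\rangle\to0,$$

and H2 gives $\|x^k-\bar x\|\to0$. ∎

Item (iv) is the familiar effect of Tikhonov regularization. We record it to show that no conclusion of Theorem 1.1 is lost. The new content is case (b).

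Estimate (18) counts outer iterations. The total number of evaluations of $T$ can also be bounded uniformly over a large class of spaces.

**Theorem 4.7.** *Given $\varepsilon,R,L>0$ and a system of moduli $\Omega$, there are integers $k$ and $N$, depending only on these data, with the following property.*

*Let $B$ be the self-adjoint part of any C\*-algebra. Let $T:B\to B^*$ be monotone and obey $\Omega$, with $\|T(0)\|_*\le L$. Let $C$ be closed and convex with $0\in C$, and suppose that $C\subset U_R$ or $S(T,C)\cap U_R\ne\emptyset$. Take $x^0=0$ and $g=\|\cdot\|^2$. Then the first $k$ iterations use at most $N$ evaluations of $T$, and*

$$\|x^k\|\le R+2,\qquad\operatorname{gap}_{R+2}(x^k)\le\varepsilon.$$

*Proof.* Theorem 4.6 applies by Proposition 2.3(iv). All iterates lie in $U_{R+2}$, by (11) or because $C\subset U_R$. So (18) determines a suitable $k$. It remains to bound uniformly the cost of an iteration with any fixed index $k$.

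By (13), all its points $z^j$ and $y^i$ lie in $U_{kL}$. On this ball $\|T\|_*\le L+\Omega_{kL}(kL)$. Hence $f_i(z^j)=a_i-b_j-\langle T(y^i),z^j\rangle$, with $a_i$ and $b_j$ bounded independently of the instance.

Suppose that the number of passes has no uniform bound. For each $\iota\in\mathbb N$, choose an instance $(B_\iota,T_\iota,C_\iota)$ and a run with at least $\iota$ passes. Denote its data by $y^i_\iota,z^i_\iota,a_{i,\iota},b_{i,\iota}$ for $i\le\iota$, and set these equal to zero for $i>\iota$. Apply Proposition 2.6 with a free ultrafilter $\mathcal U$ on $\mathbb N$. The space $\hat B$ is again the self-adjoint part of a C\*-algebra.

Put $\hat y^i=(y^i_\iota)_\iota$ and $\hat z^j=(z^j_\iota)_\iota$. By Theorem 4.5, $\{\hat T(\hat y^i)\}$ is relatively weakly compact. By (12), the numbers

$$\lim_{\mathcal U}a_{i,\iota}-\lim_{\mathcal U}b_{j,\iota}-\langle\hat T(\hat y^i),\hat z^j\rangle$$

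are at most $1/k^2$ for $j\le i$ and at least $2/k^2$ for $j>i$. This contradicts Proposition 2.5.

Thus the number of passes is uniformly bounded. In pass $n$, the size and the modulus of the operator (5) are bounded in terms of $n$, $k$, $L$ and $\Omega$. Proposition 2.7 completes the proof. ∎

This argument gives no formula for $N$, and we make no claim of practical efficiency. We close the section by examining hypothesis (b), with the help of Gossez's operator [10].

**Example 4.8.** Define $\Gamma:\ell_1\to\ell_\infty$ by $(\Gamma p)_j=\sum_{i>j}p_i-\sum_{i<j}p_i$. This operator is bounded and linear, and $\langle\Gamma p,p\rangle=0$, so it is monotone. Let $\Delta=\{p\in\ell_1:p\ge0,\ \sum p_i=1\}$. For each $p\in\Delta$,

$$\langle\Gamma p,p-e_j\rangle=-(\Gamma p)_j\to1\qquad(j\to\infty).$$

Suppose that $B$ contains a complemented copy of $\ell_1$. Then there are bounded linear maps $E:\ell_1\to B$ and $Q:B\to\ell_1$ such that $QE$ is the identity. For $T=Q^*\Gamma Q$ and $C=E(\Delta)$ we obtain

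$$\sup_{z\in C}\langle T(x),x-z\rangle\ge1\qquad\forall x\in C.\tag{21}$$

The same example explains why (b) involves $T$ outside $C$. Let $E:\ell_1\to C[0,1]$ be a linear isometric embedding. By the Hahn–Banach theorem, choose functionals $\phi_i$ with $\|\phi_i\|_*\le1$ and $E^*\phi_i=\Gamma e_i$. Then $T(Ep)=\sum p_i\phi_i$ is monotone and Lipschitz on $C=E(\Delta)$, and (21) holds.

**Corollary 4.9.** *For a Banach lattice $B$ the following statements are equivalent. In (ii) and (iii), $C$ ranges over the nonempty bounded closed convex sets, and $T$ over the monotone operators which are uniformly continuous on bounded subsets of $B$.*

*i) $B$ contains no complemented copy of $\ell_1$.*

*ii) Algorithm (5)–(9) with $g=\|\cdot\|^2$ is always well defined, and $\sup_{z\in C}\langle T(x^k),x^k-z\rangle\to0$.*

*iii) One always has $\inf_{x\in C}\sup_{z\in C}\langle T(x),x-z\rangle=0$.*

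*Proof.* Under (i), $B^*$ has property (V\*) by Proposition 2.3(ii)–(iii), so Theorem 4.6 gives (ii). Clearly (ii) implies (iii). Example 4.8 shows that (iii) implies (i). ∎

## 5 Applications

As in [13], we apply the results to generalized Nash equilibrium problems. First consider $n$ players, where player $i$ chooses $x_i\in\mathbb R$. The joint feasible set $C\subset[-1,1]^n$ is closed and convex and contains the origin. The cost $\theta_i:\mathbb R^n\to\mathbb R$ is continuously differentiable and convex in $x_i$. Put $T(x)=(\partial_i\theta_i(x))_{i\le n}$.

**Corollary 5.1.** *Suppose that $T$ is monotone on $\mathbb R^n$ and that*

$$\|T(0)\|_1\le L,\qquad\|T(x)-T(y)\|_1\le L\|x-y\|_\infty\quad\forall x,y\in\mathbb R^n.$$

*For each $\varepsilon>0$, the algorithm finds $x\in C$ at which no player can gain more than $\varepsilon$ by a feasible unilateral deviation. The number of evaluations of $T$ is bounded in terms of $L$ and $\varepsilon$ alone. If $C$ is a product of intervals, the sum of the best possible gains of all players is at most $\varepsilon$.*

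*Proof.* Apply Theorem 4.7 in $\ell_\infty^n$ with $R=1$. By convexity, the gain from replacing $x_i$ by $z_i$ is at most $T_i(x)(x_i-z_i)$. For a feasible deviation this is bounded by the gap. If $C$ is a product, the deviations of all players together form a point of $C$, so the sum is also bounded by the gap. ∎

In differential games the strategies are controls, which [13] places in $L^2$. The next corollary allows essentially bounded controls instead.

**Corollary 5.2.** *Let $B=L^\infty([0,1];\mathbb R^d)$, and let $T:B\to L^1([0,1];\mathbb R^d)$ be monotone and uniformly continuous on bounded sets. Let $C$ be nonempty, convex and weak\* closed, and suppose that $C$ is bounded or $S(T,C)\ne\emptyset$. Take $g(x)=\|x\|_\infty^2+\|x\|_2^2$. Then $\{x^k\}$ is bounded in $L^\infty$, satisfies (18), and converges to a solution in the norm of $L^p$ for every $1\le p<\infty$.*

*Proof.* The function $g$ satisfies G and is strictly convex, and both of its terms are weak\* lower semicontinuous. By Theorem 4.6, the sequence is bounded and satisfies (18), $x^k\to\bar x\in S(T,C)$ weakly\*, and $g(x^k)\to g(\bar x)$.

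Lower semicontinuity of each term forces $\|x^k\|_2\to\|\bar x\|_2$. Together with weak convergence in $L^2$, this gives norm convergence in $L^2$. Boundedness in $L^\infty$ gives it in every $L^p$ with $p<\infty$. ∎

The linear quadratic game discussed in [13] has an operator of the form $Ax+b$, with $A$ bounded and linear on $L^2$ and $b\in L^2$. Suppose that $A$ is monotone. Add to each player's cost the integral of a convex, continuously differentiable function of that player's own control, with no restriction on its growth. The operator becomes

$$T(x)=Ax+b+\nabla h(x(\cdot)),$$

where $h:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable. It satisfies the operator hypotheses of Corollary 5.2. If $h$ grows exponentially, it does not map $L^p$ into its dual for any finite $p$.

## References

[1] Albiac, F., Kalton, N.J. *Topics in Banach Space Theory.* Springer, New York (2006).

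[2] Assos, A., Attias, I., Dagan, Y., Daskalakis, C., Fishelson, M. Online learning and solving infinite games with an ERM oracle. *Proceedings of the 36th Conference on Learning Theory* (2023).

[3] Bauschke, H.H., Borwein, J.M. Maximal monotonicity of dense type, local maximal monotonicity, and monotonicity of the conjugate are all the same for continuous linear operators. *Pacific Journal of Mathematics* **189** (1999) 1–20.

[4] Bessaga, C., Pełczyński, A. On bases and unconditional convergence of series in Banach spaces. *Studia Mathematica* **17** (1958) 151–164.

[5] Burachik, R.S., Sagastizábal, C.A., Svaiter, B.F. ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods.* Kluwer, Dordrecht (1999) 25–43.

[6] Chakraborty, A., Rodomanov, A., Stich, S.U., Nedić, A. Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407 (2026).

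[7] Dang, C.D., Lan, G. On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. *Computational Optimization and Applications* **60** (2015) 277–310.

[8] Fan, K., Glicksberg, I., Hoffman, A.J. Systems of inequalities involving convex functions. *Proceedings of the American Mathematical Society* **8** (1957) 617–622.

[9] Gossez, J.-P. Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs. *Journal of Mathematical Analysis and Applications* **34** (1971) 371–395.

[10] Gossez, J.-P. On the range of a coercive maximal monotone operator in a nonreflexive Banach space. *Proceedings of the American Mathematical Society* **35** (1972) 88–92.

[11] Grothendieck, A. Critères de compacité dans les espaces fonctionnels généraux. *American Journal of Mathematics* **74** (1952) 168–186.

[12] Hájek, P. Smooth functions on $c_0$. *Israel Journal of Mathematics* **104** (1998) 17–27.

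[13] Iusem, A.N., Nasri, M. Korpelevich's method for variational inequality problems in Banach spaces. *Journal of Global Optimization* **50** (2011) 59–76.

[14] Iusem, A.N., Svaiter, B.F. A variant of Korpelevich's method for variational inequalities with a new search strategy. *Optimization* **42** (1997) 309–321.

[15] Jolaoso, L.O., Shehu, Y., Cho, Y.J. Convergence analysis for variational inequalities and fixed point problems in reflexive Banach spaces. *Journal of Inequalities and Applications* (2021), Article 44.

[16] Kanzow, C., Shehu, Y. Strong convergence of a double projection-type method for monotone variational inequalities in Hilbert spaces. *Journal of Fixed Point Theory and Applications* **20** (2018), Article 51.

[17] Kinderlehrer, D., Stampacchia, G. *An Introduction to Variational Inequalities and Their Applications.* Academic Press, New York (1980).

[18] Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* **12** (1976) 747–756.

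[19] Lawphongpanich, S., Hearn, D.W. Simplicial decomposition of the asymmetric traffic assignment problem. *Transportation Research Part B* **18** (1984) 123–133.

[20] Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization* **15** (2004) 229–251.

[21] Pełczyński, A. Banach spaces on which every unconditionally converging operator is weakly compact. *Bulletin de l'Académie Polonaise des Sciences* **10** (1962) 641–648.

[22] Pfitzner, H. $L$-summands in their biduals have Pełczyński's property (V\*). *Studia Mathematica* **104** (1993) 91–98.

[23] Saab, E., Saab, P. On Pełczyński's properties (V) and (V\*). *Pacific Journal of Mathematics* **125** (1986) 205–210.

[24] Vyas, A., Bullins, B. Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities. arXiv:2603.13491 (2026).

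[25] Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the 20th International Conference on Machine Learning* (2003) 928–936.

[26] Zukhovitskii, S.I., Polyak, R.A., Primak, M.E. Two methods of search for equilibrium points of $n$-person concave games. *Soviet Mathematics Doklady* **10** (1969) 279–282.
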